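\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{When Can a Single Instrument Be Refuted?\\ The Sharp Detection Boundary for the Exclusion Restriction under Latent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The exclusion restriction of a single instrument is known to be testable from fourth-order cumulants when there is one non-Gaussian confounder. This note allows $k$ such confounders, arbitrary Gaussian confounding, and a first-stage shock that may depend on the instrument, and it assumes no moments. A characteristic-function test has valid level at every sample size, however weak the identification. It detects a violation once $\sqrt n\,S$ is large, where $S$ is a closed-form index of the direct effect, the instrument's strength, the confounders' loadings, the non-Gaussianity of each shock and first-stage heteroskedasticity. At every configuration of these quantities, no valid test has uniform power when $\sqrt n\,S$ is small.
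\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Z$ be the only instrument for the regressor $X$ in the system
\begin{equation}\label{eq:model}
X=\pi Z+v,\qquad Y=\beta X+\gamma Z+u .
\end{equation}
Exclusion is the hypothesis $\gamma=0$. Covariances reveal $\pi$ and $\rho=\beta\pi+\gamma$ and leave $\gamma$ free. \citet[Proposition~1]{delbianco2026} shows that a ratio of fourth-order cumulants vanishes under exclusion and at only one other value of $\gamma$, the masking point. That result needs a single confounder, non-zero fourth cumulants, eighth moments, and errors independent of $Z$. The accompanying bootstrap test is justified at fixed, well-identified parameters. Several factors and robustness to weak identification are left as extensions.

This note removes these requirements and determines, up to constants, how many observations are needed to detect each violation. Suppose there are $k$ confounders with relative loadings $\lambda_1,\dots,\lambda_k$, and give the idiosyncratic first-stage shock the loading $\lambda_0=0$. Let $\nu_j$ measure the non-Gaussianity of shock $j$. Let $h$ measure the effect of $Z$ on the law of the idiosyncratic shock beyond a linear shift. Put
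\begin{equation}\label{eq:S}
S=\min_{0\le j\le k}\ \frac{h|\gamma|+q_j|\gamma-\pi\lambda_j|+h\,q_j|\lambda_j|}{|\pi|+|\gamma|+h+q_j},
\qquad q_j=\nu_j\prod_{i\ne j}(\lambda_j-\lambda_i)^2,
\end{equation}
with $0/0=0$. Theorem~\ref{thm:main} gives a test that is valid in finite samples and needs a sample of order $S^{-2}$. It also shows that, in the worst case over the laws of the shocks, every valid test needs that many observations. The two bounds match at each value of $(\pi,\gamma,\lambda,\nu,h)$, so they cover weak instruments, weak or nearly collinear confounders, nearly Gaussian shocks and near-masking, in any combination.

The result draws on econometrics and on independent component analysis (ICA). In econometrics, \citet{lsz2024} identify the one-factor triangular system from non-Gaussianity, \citet{rigobon2003} and \citet{lewbel2012} use heteroskedasticity, and \citet{lee2024} give inference that is robust to near-Gaussianity in systems with as many shocks as observables. In ICA, the uniqueness theorems of \citet{klr1973} and \citet{eriksson2004} imply that $k$ non-Gaussian confounders leave $k+1$ candidate effects \citep{salehkaleybar2020}. \citet{schkoda2024} compute the candidates from cumulants, and \citet{tramontano2025} extend this to proxies and instruments. \citet{guo2024} show that checking independence between $Z$ and the 2SLS residual cannot detect a direct effect in the linear model. Closest to the present question, \citet{nath2026} estimate two latent slopes at rate $n^{-1/2}$ and find an $n^{-1/4}$ local scale for a determinant test of one slope against two. \citet{xiao2026} obtain sharp rates for a rotation in equally spaced overcomplete ICA. The qualitative identification statements below are in substance known from this work. The contribution is the index \eqref{eq:S}, the moment-free test that attains it, and the matching lower bound.

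The proofs borrow three devices. Removing sources by finite differences goes back to the characterisation theory in \citet{klr1973}. Turning a hard mixture problem into a hard ICA problem through Poisson sources is due to \citet{anderson2014}. Moment matching for mixtures is used by \citet{heinrich2018} and \citet{wu2020}, and the quadrature used here is that of \citet{golub1973}. Throughout, the effect of $X$ is linear and homogeneous, and a bound $k$ on the number of non-Gaussian confounders is maintained.

\section{Model and identification}\label{sec:theory}

Fix $k\ge1$ and put $N=2k+2$. Constants count as Gaussian variables.

\begin{assumption}\label{a:model}
$(Z,X,Y)$ satisfies \eqref{eq:model} with
\[
v=H_0+H_1+\dots+H_k+G_1,\qquad u=\lambda_1H_1+\dots+\lambda_kH_k+e_Y+G_2 .
\]
The pair $(Z,H_0)$, the variables $H_1,\dots,H_k,e_Y$ and the Gaussian vector $(G_1,G_2)$ are mutually independent.
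\end{assumption}

The null hypothesis $\mathcal P_0$ is the set of all laws that satisfy Assumption~\ref{a:model} with $\gamma=0$. Nothing else is imposed on it. The joint law of $Z$ and the idiosyncratic shock $H_0$ is free, so the first stage may be heteroskedastic, nonlinear or irrelevant. The model of \citet{delbianco2026} is the case $k=1$, $G=0$, $Z$ independent of $H_0$; its ratio of loadings is our $\lambda_1$.

Write $b_j=\beta+\lambda_j$, so that $b_0=\beta$, and $e=\pi Z+H_0$. The characteristic function of $(Z,X,Y)$ is
\begin{equation}\label{eq:cf}
\varphi(r,s,t)=\varphi_{Z,e}(r+\gamma t,s+\beta t)\,\prod_{j=1}^k\varphi_{H_j}(s+b_jt)\;\varphi_{e_Y}(t)\,\exp Q(s,t),
\end{equation}
where $Q$ is a polynomial of degree at most two. Near the origin let $F(r,s)=\log\varphi_{Z,e}(r,s)$ and $\psi_j(s)=\log\varphi_{H_j}(s)$, taking the continuous logarithms that vanish at zero. Put $\partial_\pi=\partial_s-\pi\partial_r$.

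Cumulants are derivatives of these logarithms at zero. To avoid assuming moments, derivatives are taken in the weak sense and measured on a small square. Fix $0<\eta\le1/(k+4)$. For a generalised function $f$ of $(r,s)$, let $\|f\|=\sup_w|\langle f,w\rangle|$. The supremum is over smooth $w$ with compact support in $(-\eta,\eta)^2$ whose derivatives of order $0$ to $N$ are bounded by one. The next assumption is used only to describe alternatives.

\begin{assumption}\label{a:strength}
For numbers $M\ge1$, $\zeta\in(0,1]$ and $h,\nu_0,\dots,\nu_k\in[0,1]$:
\begin{enumerate}
\item[(a)] $|\pi|,|\gamma|,|b_0|,\dots,|b_k|\le M$, and $|\varphi-1|\le2^{-k-3}$ on $[-(k+4)\eta,(k+4)\eta]^3$;
\item[(b)] $\|y_1\partial_r^2F+y_2\partial_r\partial_\pi F\|\ge\zeta|y_1|+h|y_2|$ for all real $y_1,y_2$;
\item[(c)] $\|\partial_\pi^NF\|\ge\nu_0$, and $\|\partial_s^N\psi_j\|\ge\nu_j$ for $1\le j\le k$.
\end{enumerate}
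\end{assumption}

Assumption~\ref{a:strength} only gives names to strengths. Every law in the model satisfies (a) for large $M$ and small $\eta$. The other parts read as follows.

\emph{The number $\zeta$ stands in for the variance of $Z$.} If $\partial_r^2F=0$, then $\log\varphi_Z$ is affine near zero and $Z$ is constant. So (b) holds with some $\zeta>0$ and $h=0$ whenever $Z$ is not constant.

\emph{The number $h$ measures dependence that no linear shift removes.} It can be taken positive when the two derivatives in (b) are linearly independent. If they are dependent, then $\partial_r\partial_{\pi+c}F=0$ for some $c$, and the characteristic function of $(Z,H_0-cZ)$ factorises near the origin. Call the first stage \emph{non-separable} if no $c$ gives such a factorisation. For example, this holds when third moments exist, $\mathrm{Cov}(Z,H_0)=0$ and $\mathrm{Cov}(Z,H_0^2)\neq0$.

\emph{The number $\nu_j$ stands in for the $N$th cumulant of $H_j$.} If $\partial_s^N\psi_j=0$, then $\varphi_{H_j}$ is the exponential of a polynomial near zero. A characteristic function that agrees near zero with an entire function agrees with it everywhere, and by Marcinkiewicz's theorem the polynomial has degree at most two \citep[Chapter~7]{lukacs1970}. So $\nu_j$ can be taken positive for every non-Gaussian $H_j$. The same holds for $j=0$ when $Z$ is independent of $H_0$, because then $\partial_\pi^NF=\partial_s^N\psi_0$.

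The testable implication is a pair of product identities. For $f:\R^3\to\mathbb C$ with $|f|\le1$ and vectors $y_1,\dots,y_m\in\R^3$, let
\[
R_f(x;y_1,\dots,y_m)=\prod_{|I|\text{ even}}f\Big(x+\sum_{l\in I}y_l\Big)-\prod_{|I|\text{ odd}}f\Big(x+\sum_{l\in I}y_l\Big),
\]
where $I$ runs over subsets of $\{1,\dots,m\}$. Identify a unit vector $a\in\R^2$ with $(0,a)\in\R^3$, and let $e_r=(1,0,0)$ and $e_s=(0,1,0)$. Define
\begin{equation}\label{eq:T}
T(f)=\inf_{a_0,\dots,a_k}\ \sup_{\tau,\tau_0,\dots,\tau_k}\ \max\left\{\frac{\|R_f(\cdot;\tau e_r,\tau_0a_0)\|_2}{4},\ \frac{\|R_f(\cdot;\tau e_s,\tau_0a_0,\dots,\tau_ka_k)\|_2}{2^{k+2}}\right\}.
\end{equation}
The $a_i$ are unit vectors, the steps $\tau,\tau_i$ are at most $1/(k+2)$ in absolute value, and $\|\cdot\|_2$ is the norm of $L^2([-1,1]^3)$. The first term asks whether the instrument acts along a single slope. The second asks whether that slope and $k$ others account for all the non-Gaussian variation in $X$.

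Below, $c$ and $C$ are positive constants that depend only on $(k,M,\eta,\zeta)$, and $\asymp$ means equality up to such constants. The \emph{identified set} consists of those $\gamma'$ for which the law of $(Z,X,Y-\gamma'Z)$ lies in $\mathcal P_0$.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{a:model} hold.
\begin{enumerate}
\item[(i)] If $\gamma=0$, then $T(\varphi)=0$.
\item[(ii)] Under Assumption~\ref{a:strength}, $T(\varphi)\ge cS$.
\item[(iii)] Let $Z$ be non-constant. If the first stage is non-separable, the identified set is $\{\gamma\}$. Suppose instead that $Z$ is independent of $H_0$ and $\pi\ne0$. Then the identified set is $\{\gamma-\pi\lambda_j:0\le j\le k\}$ if the $H_j$ are all non-Gaussian and the $\lambda_j$ are distinct, and it is $\R$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $a_j$ proportional to $(-b_j,1)$. Suppose a factor of \eqref{eq:cf} is constant along $y_l$. Adding $l$ to $I$, or removing it, changes the parity of $|I|$ and not the value of that factor. So the factor contributes equally to the two products in $R_\varphi$.

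With $\gamma=0$, the factor $\varphi_{Z,e}$ is constant along $a_0$, and all others are constant along $e_r$. This gives the first identity. For the second, $\varphi_{H_j}$ is constant along $a_j$ and $\varphi_{e_Y}$ along $e_s$. The factor $\exp Q$ also contributes equally, because differences of order $k+2\ge3$ annihilate $Q$.

\medskip
(ii) \emph{Step 1: another form of $S$.} For a unit vector $a\in\R^2$ put
\[
\Gamma(a)=|a\cdot(\pi,\rho)|+h\,|a\cdot(1,\beta)|+\min_jq_j\,|a\cdot(1,b_j)| .
\]
Consider the $3\times2$ matrix with rows $(\pi,\rho)$, $h(1,\beta)$ and $q_j(1,b_j)$. Its $2\times 2$ minors are, up to sign, the three terms in the numerator of \eqref{eq:S}. By the Cauchy--Binet formula, the product of its singular values is the Euclidean norm of the vector of minors. Its larger singular value is comparable to the denominator of \eqref{eq:S}. Its smaller singular value is therefore comparable to the $j$th ratio, and
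\begin{equation}\label{eq:Gamma}
\min_a\Gamma(a)\asymp S .
\end{equation}
Fix $a_0,\dots,a_k$, and let $T_a$ be the supremum in \eqref{eq:T}. It suffices to prove $\Gamma(a_0)\le CT_a$.

\emph{Step 2: from products to derivatives.} Let $\psi=\log\varphi$ on the cube in Assumption~\ref{a:strength}(a), where $|\psi|\le2^{-k-2}$. Write $\Delta_yf(x)=f(x+y)-f(x)$ and $\mathcal Q=(-2\eta,2\eta)^3$.

Take $x\in\mathcal Q$ and steps of size at most $\eta$. Each $R_\varphi$ in \eqref{eq:T} equals its odd product times $e^D-1$, where $D=\pm\Delta_{y_1}\cdots\Delta_{y_m}\psi(x)$. The odd product has modulus at least $3/4$. Also $|D|\le1$, so $|e^D-1|\ge(3-e)|D|$. Hence $|D|\le6|R_\varphi|$ and
\begin{equation}\label{eq:diff}
\int_{\mathcal Q}|\Delta_{y_1}\cdots\Delta_{y_m}\psi|\le CT_a .
\end{equation}

Let $K$ be a smooth probability density with compact support in $(-\eta,\eta)$. For continuous $f$,
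\[
f=\int K(\tau)f(\cdot+\tau y)\,d\tau-\int K(\tau)\Delta_{\tau y}f\,d\tau .
\]
Differentiate along $y$, integrate the first term by parts in $\tau$, and use $\int K'=0$. This gives the weak identity
\begin{equation}\label{eq:weak}
\partial_yf=-\int\big(K'(\tau)+K(\tau)\partial_y\big)\Delta_{\tau y}f\,d\tau .
\end{equation}

Define $\|\cdot\|_*$ like $\|\cdot\|$, with test functions on $\mathcal Q$. Apply \eqref{eq:weak} once in each direction, move the remaining derivatives onto the test function, and use \eqref{eq:diff}. Then
\begin{equation}\label{eq:two}
\|P_1\,\partial_r\partial_{a_0}\psi\|_*\le CT_a,\qquad \|P_2\,\partial_s\partial_{a_0}\cdots\partial_{a_k}\psi\|_*\le CT_a
\end{equation}
for all differential operators $P_1$ of order at most $N-2$ and $P_2$ of order at most $k$ whose coefficients are constant and bounded in terms of $(k,M)$.

Finally, for $|b|\le M$, the test function $w(r+\gamma t,s+bt)\,MK(Mt)$ is supported in $\mathcal Q$ whenever $w$ is supported in $(-\eta,\eta)^2$. It shows that
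\begin{equation}\label{eq:restrict}
\|f\|\le C\,\|f(r+\gamma t,s+bt)\|_* .
\end{equation}

\emph{Step 3: the instrument.} Let $\tilde F(r,s,t)=F(r+\gamma t,s+\beta t)$. By \eqref{eq:cf},
\[
\psi=\tilde F+\sum_{j=1}^k\psi_j(s+b_jt)+\log\varphi_{e_Y}(t)+Q(s,t),\qquad \partial_r\psi=\partial_r\tilde F .
\]
On $\tilde F$, the derivative $\partial_{a_i}$ acts as $U_i\partial_r+L_i\partial_\pi$, where $U_i=a_i\cdot(\pi,\rho)$ and $L_i=a_i\cdot(1,\beta)$. The first bound in \eqref{eq:two}, together with \eqref{eq:restrict} and Assumption~\ref{a:strength}(b), gives
\begin{equation}\label{eq:inst}
\zeta|U_0|+h|L_0|\le CT_a .
\end{equation}
This bounds the first two terms of $\Gamma(a_0)$.

\emph{Step 4: the confounders.} Let $\omega_j=\prod_{i\ne j}(b_j-b_i)$, so that $q_j=\nu_j\omega_j^2$. If some $\omega_j$ is zero, the third term of $\Gamma(a_0)$ vanishes. So assume the $b_j$ are distinct.

The polynomial $\Pi(b)=\prod_{i=1}^ka_i\cdot(1,b)$ is non-zero and has degree at most $k$. By compactness of the set of directions, $\max_{|b|\le1}|\Pi(b)|\ge c$. Lagrange's formula
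\[
\Pi(b)=\sum_{j=0}^k\frac{\Pi(b_j)}{\omega_j}\prod_{i\ne j}(b-b_i)
\]
then yields an index $j$ with
\begin{equation}\label{eq:lagrange}
|\Pi(b_j)|\ge c\,|\omega_j| .
\end{equation}

Let $\partial^{(i)}$ be the derivative along $(\pi\lambda_i-\gamma,\,-b_i,\,1)$. It acts on $\psi_l(s+b_lt)$ as $(b_l-b_i)\partial_s$ and on $\tilde F$ as $(b_0-b_i)\partial_\pi$. Use $P_2=\prod_{i\neq j}\partial^{(i)}$ in \eqref{eq:two}. The resulting operator has order $N$ and annihilates $Q$ and $\log\varphi_{e_Y}$. Of the remaining terms of $\psi$, it leaves only the one with slope $b_j$.

If $j\ge1$, that term becomes $a_0\cdot(1,b_j)\,\Pi(b_j)\,\omega_j\,\psi_j^{(N)}(s+b_jt)$. By \eqref{eq:restrict}, \eqref{eq:lagrange} and Assumption~\ref{a:strength}(c), $q_j|a_0\cdot(1,b_j)|\le CT_a$.

If $j=0$, put $D_0=U_0\partial_r+L_0\partial_\pi$. Since $\partial_s=\partial_\pi+\pi\partial_r$, the surviving term is
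\[
\omega_0\,\partial_\pi^k(\partial_\pi+\pi\partial_r)\prod_{i=1}^k(U_i\partial_r+L_i\partial_\pi)\,D_0\tilde F
=\omega_0\Pi(b_0)\,\partial_\pi^{N-1}D_0\tilde F+P_1\partial_rD_0\tilde F ,
\]
where $P_1$ has order $N-2$ and bounded coefficients. The last term is $P_1\partial_r\partial_{a_0}\psi$, which is controlled by \eqref{eq:two}. Moreover $\|\partial_\pi^{N-1}\partial_r\tilde F\|_*=\|\partial_\pi^{N-1}\partial_r\psi\|_*\le C$, because $\psi$ is bounded. Hence
\[
|\omega_0\Pi(b_0)L_0|\;\|\partial_\pi^N\tilde F\|_*\le CT_a+C|U_0|\le CT_a ,
\]
by \eqref{eq:inst}. As before, this gives $q_0|L_0|\le CT_a$. In both cases $\Gamma(a_0)\le CT_a$.

\medskip
(iii) The vector $(Z,X,Y-\gamma'Z)$ follows the same model with direct effect $\gamma-\gamma'$. If $\gamma'$ is in the identified set, (i) and (ii) force its index $S$ to be zero. With a non-separable first stage we may take $h>0$, so $\gamma'=\gamma$.

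Now let $Z$ be independent of $H_0$. With non-Gaussian shocks and distinct loadings we may take every $q_j>0$, so $\gamma'=\gamma-\pi\lambda_j$ for some $j$. Each such value is attained by treating $H_j$ as the idiosyncratic shock and $b_j$ as the effect of $X$.

In the remaining case, merge shocks with equal loadings and absorb Gaussian shocks into $G$. At most $k$ shocks are left. Treat them all as confounders, set the idiosyncratic shock to zero, and take $(\rho-\gamma')/\pi$ as the effect of $X$. This reproduces the law with any direct effect $\gamma'$.
\end{proof}

\begin{remark}[Reading the index]
The three terms of $\Gamma$ are the costs of explaining the data with a valid instrument and a trial slope. The instrument's mean effect must be moved onto that slope, and so must its effect on the shape of the first stage. Then $k+1$ shocks must be represented by the trial slope and only $k$ others. When $|\pi|$ is bounded away from zero, $|\pi\lambda_j|\le|\gamma|+|\gamma-\pi\lambda_j|$ gives, with constants that also depend on that bound,
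\begin{equation}\label{eq:strong}
S\asymp h|\gamma|+\min_j q_j\,|\gamma-\pi\lambda_j| .
\end{equation}
Heteroskedasticity and non-Gaussianity thus contribute additively, and masking requires $h=0$.
\end{remark}

\section{Test statistic}\label{sec:test}

Let $\hat\varphi_n$ be the empirical characteristic function of $n$ independent observations of $(Z,X,Y)$. The test rejects exclusion when
\begin{equation}\label{eq:test}
\sqrt n\,T(\hat\varphi_n)>c_\alpha,\qquad c_\alpha=8+8\sqrt{2\log(1/\alpha)} .
\end{equation}
It depends only on $k$ and $\alpha$, and uses none of the quantities in Assumption~\ref{a:strength}.

\begin{theorem}\label{thm:main}
Let $\alpha,\varepsilon\in(0,1)$ and $n\ge1$.
\begin{enumerate}
\item[(i)] Under every law in $\mathcal P_0$, the test \eqref{eq:test} rejects with probability at most $\alpha$.
\item[(ii)] Under Assumptions~\ref{a:model}--\ref{a:strength}, it rejects with probability at least $1-\varepsilon$ whenever $\sqrt n\,S\ge C(c_\alpha+c_\varepsilon)$.
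\item[(iii)] There is $\eta_0=\eta_0(k,M)>0$, and for each $\eta\le\eta_0$ a constant $c_0=c_0(k,M,\eta)>0$, with the following property. Fix any coefficients $(\pi,\beta,\gamma,\lambda)$ bounded as in Assumption~\ref{a:strength}(a) and any strengths $\zeta,h,\nu_0,\dots,\nu_k\le c_0$. Let $\mathcal A$ be the set of laws satisfying Assumptions~\ref{a:model}--\ref{a:strength} with these values. Then every test of level $\alpha$ on $\mathcal P_0$ satisfies
\[
\inf_{P\in\mathcal A}P^n(\text{reject})\le\alpha+C\sqrt n\,S .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Let $E_n$ be the norm of $\hat\varphi_n-\varphi$ in $L^2([-2,2]^3)$. For numbers in the unit disc, $|\prod z_l-\prod z_l'|\le\sum|z_l-z_l'|$. Each $R_f$ involves $2^m$ translates of $f$, by vectors in $[-1,1]^3$. Therefore
\[
|T(\hat\varphi_n)-T(\varphi)|\le E_n .
\]
The cube has volume $64$, so $\mathbb EE_n^2\le64/n$, and changing one observation changes $E_n$ by at most $16/n$. The bounded-differences inequality \citep{mcdiarmid1989} gives $\Pr(E_n>8/\sqrt n+x)\le\exp(-nx^2/128)$. That is, $\Pr(\sqrt nE_n>c_\alpha)\le\alpha$.

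Part (i) now follows from Proposition~\ref{prop:main}(i). By Proposition~\ref{prop:main}(ii), $\sqrt n\,T(\hat\varphi_n)\ge c\sqrt n\,S-c_\varepsilon$ with probability at least $1-\varepsilon$, which gives (ii).
\end{proof}

\begin{remark}[Confidence sets]
Applying \eqref{eq:test} to $(Z,X,Y-\gamma'Z)$ for each $\gamma'$ gives a set that covers the direct effect with probability at least $1-\alpha$. Take a strong instrument and $h=0$, and let Assumption~\ref{a:strength} hold for the transformed data. By \eqref{eq:strong}, $\gamma'$ is rejected with high probability once, for every $j$, its distance from $\gamma-\pi\lambda_j$ exceeds a multiple of $1/(q_j\sqrt n)$. The points of the identified set are therefore learned at different speeds, and by part (iii) none of these speeds can be improved uniformly.
\end{remark}

\section{Optimality}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(iii). The alternative has Poisson shocks, whose slopes and intensities form a measure $\mu$. The nearby null replaces $\mu$ by a quadrature rule with one prescribed node.

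For a finite measure $\mu$ on $\R$, write $\mathcal C_\mu(z)=\int(z-x)^{-1}d\mu(x)$. Let $d_H$ be the Hellinger distance, $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

\begin{lemma}\label{lem:quad}
Let $\mu=\sum_{j=0}^kA_j\delta_{b_j}$ with $A_j\ge0$ and $|b_j|\le M$, and let $b\in\R$. Put $m_j=A_j\omega_j^2|b_j-b|$, and suppose that $m_j\ge2k\,m_{j^*}$ for some $j^*$ and all $j\ne j^*$. Then there is a positive measure $\mu'$ on $[-10M,10M]$, with the same mass and first moment as $\mu$ and at most $k$ atoms other than $b$, such that
\[
\max_{|z|=20M}|\mathcal C_\mu(z)-\mathcal C_{\mu'}(z)|\le C\,m_{j^*}/(1+|b|).
\]
If $|b|>2M$, then $\mu'$ has at most $k$ atoms in all.
\end{lemma}

\begin{proof}
If $m_{j^*}=0$, take $\mu'=\mu$. Otherwise all $A_j$ are positive and $b,b_0,\dots,b_k$ are distinct. Define
\[
J=\operatorname{diag}(b_j),\qquad \mathbf p=(\sqrt{A_j})_j,\qquad \mathbf q=\big(1/(\sqrt{A_j}\,\omega_j)\big)_j .
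\]
Put $\Omega(z)=\prod_j(z-b_j)$ and $g(z)=\mathbf q^\top(z-J)^{-1}\mathbf q$. Then $\mathcal C_\mu(z)=\mathbf p^\top(z-J)^{-1}\mathbf p$. Partial fractions give $\mathbf q^\top(z-J)^{-1}\mathbf p=1/\Omega(z)$. Since $\Omega$ has degree at least two, letting $z\to\infty$ shows that $\mathbf q^\top\mathbf p=0$. On the circle $|z|=20M$ we have $|\Omega|\ge1$.

In each case below, $\mu'$ is the spectral measure at $\mathbf p$ of a symmetric operator $J'$. It is positive, with mass $|\mathbf p|^2$ and first moment $\mathbf p^\top J'\mathbf p=\mathbf p^\top J\mathbf p$.

\emph{Case $|b|\le2M$.} The terms of $g(b)$ have moduli $1/m_j$. Hence $|g(b)|\ge1/(2m_{j^*})$, and
\[
|\mathbf q|^2\le3M\sum_j1/m_j\le9M|g(b)| .
\]
Take $J'=J+\mathbf q\mathbf q^\top/g(b)$. Its norm is at most $10M$, and $(b-J)^{-1}\mathbf q$ is an eigenvector with eigenvalue $b$. The Sherman--Morrison formula gives
\[
\mathcal C_{\mu'}(z)-\mathcal C_\mu(z)=\frac1{\Omega(z)^2\,(g(b)-g(z))}.
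\]
On the circle, $|g(z)|\le|\mathbf q|^2/(19M)\le|g(b)|/2$. So the difference is at most $4m_{j^*}$ in modulus.

\emph{Case $|b|>2M$.} Let $J'$ be the compression of $J$ to the $k$-dimensional space $\mathbf q^\perp$, which contains $\mathbf p$. On the circle, $\operatorname{Re}\{z/(z-b_j)\}\ge1/2$, so
\[
|g(z)|\ge\frac{|\mathbf q|^2}{40M}\ge\frac1{40M A_{j^*}\omega_{j^*}^2}.
\]
The vector $(z-J)^{-1}\big(\mathbf p-\mathbf q/(\Omega(z)g(z))\big)$ lies in $\mathbf q^\perp$ and is mapped to $\mathbf p$ by $z-J'$. Hence $\mathcal C_{\mu'}-\mathcal C_\mu=-1/(\Omega^2g)$. The bound follows because $|b_{j^*}-b|\ge(1+|b|)/3$.
\end{proof}

For $\mu=\sum_jA_j\delta_{b_j}$, let $V_\mu$ be the law of $\sum_jK_j(1,b_j)+\xi$, where the $K_j\sim\mathrm{Poisson}(A_j)$ and $\xi\sim N(0,I_2)$ are independent.

\begin{lemma}\label{lem:hell}
Let $\mu,\mu'$ be finitely supported positive measures on $[-10M,10M]$ with equal mass. If $|\mathcal C_\mu-\mathcal C_{\mu'}|\le\epsilon$ on $|z|=20M$, then $d_H(V_\mu,V_{\mu'})\le C\epsilon$.
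\end{lemma}

\begin{proof}
Let $\Lambda$ be the common mass, which we may assume positive. The law $V_\mu$ has density $\sum_{m\ge0}w_mp_m$, where $w_m=e^{-\Lambda}\Lambda^m/m!$. Here $p_m$ is the density of $\xi$ plus $m$ independent jumps $(1,x)$ with $x\sim\mu/\Lambda$. Define $p_m'$ from $\mu'$ in the same way, so that $p_0'=p_0$.

The function $z\mapsto p_0(y_1-1,y_2-z)$ is entire. On the circle its modulus is at most $Cp_0(y)e^{C|y|}$. Cauchy's formula gives the first of the bounds
\[
|p_1(y)-p_1'(y)|\le C(\epsilon/\Lambda)\,p_0(y)e^{C|y|},\qquad p_1(y)\ge c\,p_0(y)e^{-C|y|},
\]
and the second holds because the jumps are bounded. So both $\int(p_1-p_1')^2/p_0$ and $d_H^2(p_1,p_1')\le\int(p_1-p_1')^2/p_1$ are at most $C\epsilon^2/\Lambda^2$.

Replacing one jump at a time gives $d_H(p_m,p_m')\le m\,d_H(p_1,p_1')$, since convolution does not increase $d_H$. The squared distance is subadditive over sums of non-negative functions. Grouping the terms $m=0$ and $m=1$ together,
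\[
d_H^2(V_\mu,V_{\mu'})\le\frac{w_1^2}{w_0}\int\frac{(p_1-p_1')^2}{p_0}+d_H^2(p_1,p_1')\sum_{m\ge2}m^2w_m .
\]
This is at most $C\epsilon^2$, because $w_1^2/w_0\le\Lambda^2$ and $\sum_{m\ge2}m^2w_m\le2\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix a trial slope $b\in\R$ and let $a=(-b,1)/\sqrt{1+b^2}$. We construct $P\in\mathcal A$ and $P_0\in\mathcal P_0$ with $d_H(P,P_0)\le C\,\Gamma(a)$.

\emph{The alternative.} Let $Z\sim\mathrm{Bernoulli}(1/2)$ and $e_Y=0$, and choose $G$ so that $(G_1,\beta G_1+G_2)\sim N(0,I_2)$. With independent $K_j\sim\mathrm{Poisson}(A_j)$ and $\xi_0\sim N(0,1)$, set
\[
H_0=K_0+\sqrt{h'}\,Z\xi_0,\qquad H_j=K_j\quad(j\ge1).
\]
The parameters will satisfy $h'\le1$ and $A_j\le18k$. The first absolute moments of $(Z,X,Y)$ are then bounded in terms of $(k,M)$, so Assumption~\ref{a:strength}(a) holds for $\eta\le\eta_0(k,M)$.

Put $f(y)=\log\{(1+e^y)/2\}$ and $y=i(r+\pi s)-h's^2/2$. Then $F=A_0(e^{is}-1)+f(y)$ and
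\[
y_1\partial_r^2F+y_2\partial_r\partial_\pi F=-f''(y)\,(y_1+i\,s\,h'y_2).
\]
For small $\eta_0$, $f''(y)$ has no zero on the square. The norm of $f''(y)(y_1+isy_2')$ is therefore positive and continuous on the compact set $|\pi|\le M$, $0\le h'\le1$, $|y_1|+|y_2'|=1$. Let $c_0$ be the smallest of its minimum, $\|e^{is}\|$ and $1$. With $h'=h/c_0$, Assumption~\ref{a:strength}(b) holds.

Let $j^*$ minimise $q_j|b_j-b|$. Take $A_{j^*}=\nu_{j^*}/c_0$ and $A_j=6k\nu_j/c_0$ for $j\neq j^*$. Then Assumption~\ref{a:strength}(c) holds for $j\ge1$. For $j=0$ we have $\partial_\pi^NF=A_0i^Ne^{is}+E$, where $E$ does not depend on $A_0$. By the triangle inequality, the norms obtained with $A_0$ and with $3A_0$ sum to at least $2A_0\|e^{is}\|\ge2\nu_0$. So (c) holds for $j=0$ after tripling $A_0$ if necessary.

The resulting law $P$ lies in $\mathcal A$. The measure $\mu=\sum_jA_j\delta_{b_j}$ satisfies the hypothesis of Lemma~\ref{lem:quad}, with $m_{j^*}\le3q_{j^*}|b_{j^*}-b|/c_0$. Given $Z=z$, the law of $(X,Y)$ is $V_\mu$ convolved with
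\[
N\big(z(\pi,\rho),\ zh'(1,\beta)^\top(1,\beta)\big).
\]

\emph{The null.} Take $\mu'$ from Lemma~\ref{lem:quad}. Keep the law of $Z$, let the effect of $X$ be $b$, and let the direct effect be zero. Use the atoms of $\mu'$ other than $b$ as the slopes and intensities of at most $k$ Poisson confounders. Choose $G$ so that the reduced-form Gaussian noise is again $N(0,I_2)$.

If $|b|\le2M$, keep $\pi$. Let the idiosyncratic shock be $\sqrt{h'}Z\xi_0$ plus an independent Poisson variable with mean $\mu'(\{b\})$. Given $Z=z$, the law of $(X,Y)$ is $V_{\mu'}$ convolved with $N\big(z(\pi,\pi b),\,zh'(1,b)^\top(1,b)\big)$.

If $|b|>2M$, let the first-stage coefficient be $\rho/b$ and the idiosyncratic shock be zero. Given $Z=z$, the law of $(X,Y)$ is $V_{\mu'}$ shifted by $z(\rho/b,\rho)$.

In both cases the law $P_0$ lies in $\mathcal P_0$.

\emph{The distance.} Condition on $Z$. By Lemmas~\ref{lem:quad} and~\ref{lem:hell}, replacing $\mu$ by $\mu'$ moves the law by at most $C\min_jq_j|b_j-b|/(1+|b|)$ in $d_H$. It remains to change the Gaussian part, which includes the noise $\xi$. In both cases the means differ by at most $C|\rho-\pi b|/(1+|b|)$ and the covariances by at most $Ch|\beta-b|/(1+|b|)$. For Gaussian laws whose covariances are bounded below, $d_H$ is at most a constant times the sum of these two differences. Hence $d_H(P,P_0)\le C\,\Gamma(a)$.

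Total variation is at most $d_H$, and $d_H^2(P^n,P_0^n)\le n\,d_H^2(P,P_0)$. So a test of level $\alpha$ has power at most $\alpha+C\sqrt n\,\Gamma(a)$ at $P$. Take the infimum over $b$. The vectors $\pm a$ are dense in the circle and $\Gamma$ is even and continuous, so \eqref{eq:Gamma} completes the proof.
\end{proof}

\begin{remark}[The larger model costs nothing]\label{rem:G}
If $h=0$ and all $\nu_j>0$, the lower bound also holds when both hypotheses have $G=0$ and $Z$ independent of $H_0$. Let $\Lambda=\sum_jA_j$. Add an independent $N(0,A_j/\Lambda)$ term to each $H_j$, and let $e_Y$ be Gaussian with variance $101M^2-\int x^2d\mu/\Lambda$. Do the same with $\mu'$ under the null. Since $\mu$ and $\mu'$ share their mass and first moment, the reduced-form Gaussian noise has the same covariance under both laws. Its eigenvalues lie between positive constants, which is all that the proof uses about $I_2$.
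\end{remark}

\section{The one-factor case}\label{sec:one}

Take $k=1$, write $\lambda=\lambda_1$, and let the instrument be strong. Then \eqref{eq:strong} becomes
\[
S\asymp h|\gamma|+\lambda^2\min\{\nu_0|\gamma|,\ \nu_1|\gamma-\pi\lambda|\}.
\]
The numerator of the cumulant ratio in \citet{delbianco2026} equals
\[
\pi^{-2}\lambda^2\cdot\kappa_4(H_0)\,\gamma\cdot\kappa_4(H_1)\,(\gamma-\pi\lambda).
\]
With $h=0$, the detection boundary is set by the smaller of the last two factors, with $\nu_j$ in place of the fourth cumulant. The test \eqref{eq:test} is thus also consistent for non-Gaussian shocks with zero kurtosis or infinite variance, for which that ratio is undefined.

Table~\ref{tab:rates} lists some consequences of Theorem~\ref{thm:main}. The exponent in the fourth row agrees with the local scale that \citet{nath2026} find for their determinant test. For the exclusion problem it is a limit on every valid test. The last row follows from \eqref{eq:S}: a weak instrument does not slow detection, although it moves the masking point towards zero.

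\begin{table}[htbp]
\centering\small
\caption{Conditions under which uniform power can tend to one, $k=1$}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Regime & Necessary and sufficient condition\\
\midrule
Small violation & $n^{1/2}|\gamma|\to\infty$\\
Near the masking point & $n^{1/2}|\gamma-\pi\lambda|\to\infty$\\
Nearly Gaussian shocks & $n^{1/2}\min(\nu_0,\nu_1)\to\infty$\\
Weak confounding & $n^{1/4}|\lambda|\to\infty$\\
$\gamma$, $\lambda$ and $\gamma-\pi\lambda$ small and of equal order & $n^{1/6}|\gamma|\to\infty$\\
Heteroskedasticity, with masking or a Gaussian shock & $n^{1/2}h|\gamma|\to\infty$\\
Weak instrument & $n^{1/2}\min(|\gamma|,|\gamma-\pi\lambda|)\to\infty$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Quantities not named in a row are bounded away from zero, and $h=0$ except in the sixth row.}
\end{table}

\section{Concluding remarks}

Under a factor structure, one index determines whether a single instrument can be refuted. It combines the information in non-Gaussianity and in first-stage heteroskedasticity. One test attains it at every configuration, with no moment conditions and with valid level however weak the identification.

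The optimality is in order of magnitude and in the worst case over the laws of the shocks, so particular laws may allow faster detection. The critical value in \eqref{eq:test} is distribution-free and very conservative, and the dependence of the constants on $k$ has not been optimised. A sharper calibration is needed before the test can be recommended for samples of a few thousand observations. That calibration and the treatment of continuous covariates remain open.

\end{document}
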